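\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\bos}{{\wedge}}

\title{Selecting backoff topologies within a logarithmic factor in size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A backoff $n$-gram model is fitted to a size budget by choosing which
$n$-grams to store, and the choice is usually made greedily. We give an
algorithm with a guarantee. Over an alphabet of size $\sigma$, it builds
a deterministic weighted automaton with failure transitions that has at
most $4M\lceil\log_2\sigma\rceil$ transitions outside the unigram state.
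Its Kullback-Leibler divergence from the source is at most $\delta$ more
than that of the best backoff-complete $n$-gram model with $M$ such
transitions. The running time is polynomial in the input size and in
$\log(1/\delta)$. When the source is a corpus, the comparison is with
models of every order. When it is a deterministic weighted automaton,
the comparison is with all models of a fixed order, or all models over a
given set of contexts. A sampling version handles any source of bounded
length. The output backs off through binary classes of words, so it need
not be an ordinary $n$-gram model. We also show that finding the best
$n$-gram model of a given size is NP-hard, and that entropy pruning can
need $\Omega(\sigma^2)$ transitions where two suffice.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a context $s$, a backoff model \cite{katz} assigns to the next
symbol $x$ the probability
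\[
y(x|s)=
\begin{cases}
\text{a stored weight}, & x\in L[s],\\
\alpha_s\,y(x|s'), & x\notin L[s],
\end{cases}
\]
where $s'$ is $s$ without its oldest symbol and $\alpha_s$ normalizes
the distribution. This is a deterministic weighted finite automaton
(WFA) in which the second case is a \emph{failure transition}. The
contexts and the sets $L[s]$ form its \emph{topology}. It is
\emph{backoff-complete} if always $L[s]\subseteq L[s']$. Throughout,
``$n$-gram model'' means a backoff-complete one, and the \emph{size} of
an automaton is its number of transitions, including failure
transitions, outside the unigram state.

Suresh, Roark, Riley and Schogol \cite{srrs} showed how to weight a
given topology so as to approximate an arbitrary source in
Kullback-Leibler (KL) divergence. Their experiments point to the
topology as the main cause of the remaining loss, and they close by
singling out its selection as an important problem. They obtain their
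$n$-gram topologies mostly by entropy pruning \cite{stolcke}, which
scores each $n$-gram as if it were the only one removed. Doing better
is difficult because the choices interact. Storing one $n$-gram changes
a backoff weight and the best lower-order distribution, and through them
the value of other $n$-grams.

We show that these interactions can be removed exactly, for a
logarithmic factor in size. Let $\sigma$ be the size of the alphabet
and $b=\lceil\log_2\sigma\rceil$. Our main result,
Theorem~\ref{thm:main}, computes from the counts of a source $p$ an
automaton $\hat A$ with
\begin{equation}
\label{eq:intro}
|\hat A|\le 4bM
\qquad\text{and}\qquad
D(p\|\hat A)\le D(p\|A)+\delta
\end{equation}
for all $n$-gram models $A$ of size at most $M$ over the candidate
contexts, whatever their weights. The size does not depend on $\delta$,
which only reflects the precision to which logarithms are evaluated.
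For a corpus, the comparison extends to models of every order and the
time is polynomial. For a deterministic WFA source, the time is
polynomial if the order is fixed or the candidate contexts are listed,
as they are in pruning.

A small example shows the kind of automaton we build. Give each word a
$b$-bit code, say $b=3$. A trigram model backs off from the context
$x_1x_2$ to $x_2$ in one step. Ours may first retain two bits of the
code of $x_1$, then one bit, and only then forget $x_1$. Each step now
concerns one binary question about the history. We treat the answer as
something to be predicted \emph{from the next symbol}. In any backoff
model, the symbols that are not stored at longer contexts must all make
the same prediction. Each question therefore poses a separate
one-parameter problem with a set of exceptions, and the solutions can be
assembled into an automaton with closed-form weights.

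The rest of the paper proceeds as follows. Section~\ref{sec:related}
reviews earlier work. Section~\ref{sec:theory} reduces topology
selection to an additive problem, and Section~\ref{sec:algo} solves it,
first from exact counts and then from samples. Section~\ref{sec:limits}
gives the lower bound for entropy pruning and the NP-hardness result.
Section~\ref{sec:discuss} states what remains open.

\section{Related work}
\label{sec:related}

We begin with methods for backoff models. Seymore and Rosenfeld
\cite{seymore}, Kneser \cite{kneser} and Stolcke \cite{stolcke} prune
$n$-grams by individual scores, and Siivola and Pellom \cite{siivola}
grow a model incrementally. Dubiner, Gavish and Singer \cite{dubiner}
allocate parameters using the relaxation paths of a cascade of maximum
entropy problems. Suresh et al.\ \cite{srrs} improve a pruned model by
refitting its weights. These methods do not come with a comparison to
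the best topology of a given size. Bille et al.\ \cite{bille} study the
different problem of compressing an unweighted automaton exactly with
failure transitions.

Guarantees are known in two neighboring settings. Context trees can be
pruned optimally \cite{chou}, learned \cite{ron} and mixed \cite{ctw}.
They store a full distribution at each context, so imitating a backoff
model can cost a factor of order $\sigma$. Backoff models with positive
weights are also exponential models with $n$-gram features. The general
results for sparse models of this kind \cite{dudik,ssz} depend on the
norm of the weights and on the accuracy, or on a restricted convexity
assumption.

Several of our ingredients are known. Kolaczyk and Nowak \cite{kn}
factor a multinomial likelihood over a binary tree. At each node they
either use the empirical split ratio or a fixed default, and they
optimize the choices by dynamic programming. Lemma~\ref{lem:factor} is
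their factorization applied once for each next symbol, and our
logarithmic factor is the familiar cost of a jump in a Haar basis.
Backing off through a hierarchy of word classes was studied by Zitouni
\cite{zitouni}, and Goodman and Gao \cite{goodman} found experimentally
that classes help pruning. Binary decomposition of an alphabet is
standard in compression \cite{begleiter}.

We add two things. First, the default ratio at a node is fitted and is
shared among symbols. This absorbs all the backoff weights and yields a
lower bound for every backoff model. Second, the selected nodes are
constrained along a different tree from the one used to factor the
likelihood, which makes the selection realizable by a small automaton.
To our knowledge, \eqref{eq:intro} is the first polynomial-time guarantee
for this problem whose size factor is sublinear in $\sigma$ and
independent of the accuracy.

\section{Theoretical analysis}
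\label{sec:theory}

\subsection{Probabilistic models}

The alphabet $\Sigma$ has $\sigma\ge2$ symbols, one of which is the end
marker $\$$. A \emph{history} is a finite sequence of symbols other than
$\$$, and a \emph{string} is a history followed by $\$$. The source $p$
is a distribution on strings with finite expected length $\ell$, and
hence finite entropy. A model $y$ gives a distribution $y(\cdot|h)$ on
$\Sigma$ for each history $h$, and weights strings by the chain rule.
We write
\[
H(y)=-\EE_{X\sim p}\ln y(X),\qquad D(p\|y)=H(y)-H(p).
\]
Terms of a sum that carry a zero count are taken to be zero.

Let $\bos$ be a start marker and fix any injective code
$\kappa:(\Sigma\setminus\{\$\})\cup\{\bos\}\to\{0,1\}^b$. A history
$h=x_1\cdots x_t$ is encoded, newest symbol first, by the infinite bit
string
\[
\omega(h)=\kappa(x_t)\cdots\kappa(x_1)\,\kappa(\bos)\kappa(\bos)\cdots .
\]
A \emph{pattern} is a finite bit string, and $\epsilon$ is the empty
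pattern. We write $v\preceq w$ if $v$ is a prefix of $w$, and $v\prec w$
if it is a proper prefix. The pattern $v$ \emph{matches} $h$ if
$v\preceq\omega(h)$. Its counts are
\[
c(v,x)=\sum_{h:\ v\preceq\omega(h)}\Pr[X\text{ begins with }hx],
\qquad c(v,B)=\sum_{x\in B}c(v,x),\qquad c(v)=c(v,\Sigma).
\]
Thus $c(v,x)=c(v0,x)+c(v1,x)$ and $c(\epsilon)=\ell$. The best unigram
model has cross entropy
\[
H_1=-\sum_x c(\epsilon,x)\ln\frac{c(\epsilon,x)}{\ell}.
\]
For $|v|\ge b$, let $\pi(v)$ be $v$ without its first $b$ bits. This
removes the newest symbol. A set of patterns is \emph{closed} if it
contains $\pi(v)$ for each of its members $v$ with $|v|\ge b$.

\subsection{Context automata with failure transitions}

A \emph{context automaton} $A$ has a final state and a finite closed set
$Z\ni\epsilon$ of other states. For a finite or infinite bit string $w$,
let $[w]$ be its longest prefix in $Z$. The initial state is
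$[\kappa(\bos)\kappa(\bos)\cdots]$. Each state $z$ has a label set
$L[z]\subseteq\Sigma$, where $L[\epsilon]=\Sigma$ and
\begin{equation}
\label{eq:reach}
x\in L[z]\quad\text{whenever }x\in\Sigma\setminus\{\$\}
\text{ and }\kappa(x)z\in Z.
\end{equation}
The transition from $z$ on $x\in L[z]$ has weight $y(x|z)\ge0$. It leads
to the final state if $x=\$$ and to $[\kappa(x)z]$ otherwise. Each
$z\ne\epsilon$ also has a failure transition of weight $\alpha_z\ge0$ to
$f(z)$, its longest proper prefix in $Z$. This transition is followed
when the next symbol is not in $L[z]$, so we put
$y(x|z)=\alpha_z\,y(x|f(z))$ for $x\notin L[z]$. We require each
$y(\cdot|z)$ to sum to one. The size of $A$ is
\[
|A|=\sum_{z\in Z\setminus\{\epsilon\}}\bigl(1+|L[z]|\bigr).
\]

\begin{lemma}
\label{lem:state}
After reading a history $h$, a context automaton is in state
$[\omega(h)]$.
\end{lemma}
\begin{proof}
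A state $z'\preceq\kappa(x)w$ is either shorter than $b$ or equal to
$\kappa(x)\pi(z')$ with $\pi(z')\in Z$ and $\pi(z')\preceq w$. In both
cases $z'\preceq\kappa(x)[w]$. Hence
\begin{equation}
\label{eq:next}
[\kappa(x)w]=\bigl[\kappa(x)[w]\bigr].
\end{equation}
If $x\notin L[z]$, then $\kappa(x)z\notin Z$ by \eqref{eq:reach}.
Applying \eqref{eq:next} to $z$ without its last bit gives
$[\kappa(x)z]=[\kappa(x)f(z)]$. So reading $x$ from $z$ always leads to
$[\kappa(x)z]$, however many failure transitions are used. Since
$\omega(hx)=\kappa(x)\omega(h)$, the lemma follows from \eqref{eq:next}
by induction.
\end{proof}

We identify $A$ with the model $y(x|h)=y(x|[\omega(h)])$. We call $A$
backoff-complete if $L[z]\subseteq L[f(z)]$ for all $z\ne\epsilon$.
It has \emph{stride} at most $g$ if always $|z|-|f(z)|\le g$. We write
$P(A)$ for the set of proper prefixes of its states.

The contexts of an $n$-gram model are histories, possibly preceded by
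$\bos$, and they are closed under deleting the first or the last symbol.
Encoding the context $s_1\cdots s_j$ as
$\kappa(s_j)\cdots\kappa(s_1)$ turns such a model into a
backoff-complete context automaton of the same size and stride at most
$b$.\footnote{Missing unigram transitions are added with weight zero.
The definition of backoff-completeness in \cite{srrs} has a further
strictness condition that we do not need.} Models that back off through
every level of the class hierarchy given by $\kappa$ have stride one.

\subsection{An additive description of topologies}

For a pattern $v$ and a set $B\subseteq\Sigma$, define
\[
e_v(B)=\min_{0\le\rho\le1}
\bigl\{-c(v0,B)\ln\rho-c(v1,B)\ln(1-\rho)\bigr\}.
\]
The minimum is attained at the relative frequency $c(v0,B)/c(v,B)$,
which we take to be $1/2$ if $c(v,B)=0$. Put
\[
K_v(B)=\sum_{x\in B}e_v(\{x\})+e_v(\Sigma\setminus B),
\qquad G_v(B)=e_v(\Sigma)-K_v(B).
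\]
Here $K_v(B)$ is the loss in predicting the bit after $v$ when each
symbol of $B$ has its own ratio and the other symbols share one.

A \emph{plan} $\Pi$ is a finite closed set $W$ of patterns with a set
$B_v\subseteq\Sigma$ for each $v\in W$. Its cost and gain are
\[
\cost(\Pi)=\sum_{v\in W}\bigl(4+2|B_v|\bigr),
\qquad
\gain(\Pi)=\sum_{v\in W}G_v(B_v).
\]
Note that $W$ need not contain the prefixes of its members. We will
convert automata to plans and plans to automata without loss. Both
directions use the following identity.

Let $U\ni\epsilon$ be a finite set of patterns that contains all
prefixes of its members. Its \emph{leaves} are the patterns
$vi\notin U$ with $v\in U$ and $i\in\{0,1\}$. Every history matches
exactly one leaf.

\begin{lemma}
\label{lem:factor}
Let $u$ be a distribution on $\Sigma$. For $v\in U$ and $x\in\Sigma$,
let $r(v0,x)$ and $r(v1,x)$ be nonnegative with sum one. Put
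\[
\mu(w,x)=u(x)\prod_{\epsilon\ne w'\preceq w}r(w',x),
\qquad
R_v=-\sum_x\sum_{i=0,1}c(vi,x)\ln r(vi,x).
\]
Then, with $w$ ranging over the leaves,
\begin{equation}
\label{eq:factor}
\Phi(\mu):=-\sum_{w,x}c(w,x)\ln\frac{\ell\,\mu(w,x)}{c(w)}
=-\sum_xc(\epsilon,x)\ln u(x)+\sum_{v\in U}\bigl(R_v-e_v(\Sigma)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The counts $c(w,x)$ of the leaves that extend $vi$ sum to $c(vi,x)$.
Expanding the logarithm of the product therefore gives
\[
-\sum_{w,x}c(w,x)\ln\mu(w,x)
=-\sum_xc(\epsilon,x)\ln u(x)+\sum_{v\in U}R_v .
\]
In the same way, writing $c(w)/\ell$ as a product of ratios
$c(vi)/c(v)$ gives
$\sum_wc(w)\ln(c(w)/\ell)=-\sum_{v\in U}e_v(\Sigma)$. Add the two
equations.
\end{proof}

The next lemma bounds the cross entropy of an automaton in terms of its
topology alone.

\begin{lemma}
\label{lem:toplan}
For a context automaton $A$, let $W=P(A)$ and
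$B_v=\bigcup_{z\in Z:\,v\prec z}L[z]$. This defines a plan $\Pi$ with
\[
H(A)\ge H_1-\gain(\Pi).
\]
If $A$ is backoff-complete and has stride at most $g$, then
$\cost(\Pi)\le4g|A|$.
\end{lemma}
\begin{proof}
If $v\prec z\in Z$ and $|v|\ge b$, then $\pi(v)\prec\pi(z)\in Z$. So $W$
is closed. If $W$ is empty, then $A$ is a unigram model and the claims
hold. Otherwise take $U=W$. No state properly extends a leaf, so the
histories matching a leaf $w$ all reach the state $[w]$.

Put $\mu(w,x)=c(w)\,y(x|[w])/\ell$ at the leaves, and
$\mu(v,x)=\mu(v0,x)+\mu(v1,x)$ for $v\in U$. Then $\Phi(\mu)=H(A)$.
The table $\mu$ has the product form of Lemma~\ref{lem:factor}, with
$u=\mu(\epsilon,\cdot)$ and $r(vi,x)=\mu(vi,x)/\mu(v,x)$. Ratios with a
zero denominator may be chosen freely.

Fix $v\in W$ and $x\notin B_v$. For a leaf $w$ extending $v$, the
failure path from $[w]$ visits the states $z$ with $v\prec z\preceq w$
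and then reaches $[v]$. None of those states $z$ has $x\in L[z]$. Hence
\[
\mu(vi,x)=t_i\,y(x|[v]),
\qquad\text{where}\quad
t_i=\sum_{\text{leaves }w\succeq vi}\frac{c(w)}{\ell}
\prod_{z\in Z:\ v\prec z\preceq w}\alpha_z .
\]
The numbers $t_0,t_1$ do not depend on $x$. So $r(v0,x)$ can be taken to
be the same for all $x\notin B_v$, which gives $R_v\ge K_v(B_v)$. The
first term on the right of \eqref{eq:factor} is at least $H_1$. This
proves the inequality.

For the cost, suppose $v\prec z\in Z$, and let $z'$ be the shortest
state with $v\prec z'\preceq z$. Then $f(z')\preceq v$, and
$L[z]\subseteq L[z']$ by backoff-completeness. Thus $B_v$ is the union
of $L[z']$ over the states $z'$ with $f(z')\preceq v\prec z'$, and there
is at least one such state. Each $z'$ arises for at most $g$ patterns
$v$. Therefore
\[
\cost(\Pi)\le g\sum_{z'\ne\epsilon}\bigl(4+2|L[z']|\bigr)\le4g|A|.
\qedhere
\]
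\end{proof}

For the converse we give a plan \emph{parameters}. These are a
distribution $u$ on $\Sigma$ and ratios $\rho_v,\rho_{v,x}\in[0,1]$ for
$v\in W$ and $x\in B_v$. We set $r(v0,x)=\rho_{v,x}$ for $x\in B_v$ and
$r(v0,x)=\rho_v$ otherwise, and $r(v1,x)=1-r(v0,x)$. This defines $R_v$
for $v\in W$. The \emph{relative-frequency parameters} are
\begin{equation}
\label{eq:freq}
u(x)=\frac{c(\epsilon,x)}{\ell},\qquad
\rho_{v,x}=\frac{c(v0,x)}{c(v,x)},\qquad
\rho_v=\frac{c(v0,\Sigma\setminus B_v)}{c(v,\Sigma\setminus B_v)}.
\end{equation}

\begin{lemma}
\label{lem:toauto}
A plan $\Pi$ with parameters determines, without reference to the
source, a context automaton $\hat A$ with $|\hat A|\le\cost(\Pi)$ and
\begin{equation}
\label{eq:upper}
H(\hat A)\le-\sum_xc(\epsilon,x)\ln u(x)
+\sum_{v\in W}\bigl(R_v-e_v(\Sigma)\bigr).
\end{equation}
For the parameters \eqref{eq:freq}, the right side equals
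$H_1-\gain(\Pi)$.
\end{lemma}
\begin{proof}
Let $Z=\{\epsilon\}\cup\{v0,v1:v\in W\}$. This set is closed, since
$\pi(vi)=\epsilon$ if $|vi|=b$ and $\pi(vi)=\pi(v)i$ if $|vi|>b$. Let
$L[vi]$ consist of $B_v$ and the labels required by \eqref{eq:reach}.
There are $2|W|$ failure transitions and $2\sum_v|B_v|$ transitions from
the sets $B_v$. Condition \eqref{eq:reach} adds at most one transition
for each nonempty state. Hence $|\hat A|\le\cost(\Pi)$.

For $z\in Z$ define
\[
\nu(\epsilon,x)=u(x),\qquad
\nu(z,x)=r(z,x)\,\nu(f(z),x),\qquad
\nu(z)=\sum_x\nu(z,x).
\]
If $\nu(z)>0$, put $y(x|z)=\nu(z,x)/\nu(z)$. For $z=vi$, the ratio
$r(z,x)$ takes a single value $r_z\in\{\rho_v,1-\rho_v\}$ outside $B_v$.
So this distribution is realized by the failure weight
$\alpha_z=r_z\,\nu(f(z))/\nu(z)$. If $\nu(z)=0$, put
$y(\cdot|z)=y(\cdot|f(z))$ and $\alpha_z=1$.

Let $U$ consist of $\epsilon$ and all prefixes of members of $W$. For
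$v\in U\setminus W$, let $r(v0,x)$ be the relative frequency
$c(v0)/c(v)$ for every $x$. Then $R_v=e_v(\Sigma)$ for these $v$. By
Lemma~\ref{lem:factor}, the right side of \eqref{eq:upper} is
$\Phi(\mu)$, which we may assume is finite.

The histories matching a leaf $w$ reach the state $[w]$. The added
ratios do not depend on $x$, so $\mu(w,\cdot)$ is a multiple of
$\nu([w],\cdot)$. If $c(w)>0$, then finiteness of $\Phi(\mu)$ gives
$\mu(w):=\sum_x\mu(w,x)>0$, and so $y(x|[w])=\mu(w,x)/\mu(w)$. It
follows that
\[
\Phi(\mu)-H(\hat A)=\sum_wc(w)\ln\frac{c(w)/\ell}{\mu(w)}\ge0,
\]
because $c(w)/\ell$ and $\mu(w)$ are both distributions on the leaves.
Finally, under \eqref{eq:freq} the first term of \eqref{eq:upper} is
$H_1$ and $R_v=K_v(B_v)$.
\end{proof}

\section{Algorithms}
\label{sec:algo}

By Lemmas~\ref{lem:toplan} and~\ref{lem:toauto}, it suffices to find a
plan of largest gain for its cost. This takes two steps: counting over
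a set of candidate patterns, and selecting among them.

\subsection{Counting}
\label{sec:count}

A \emph{candidate set} is a finite closed set $V$ of patterns. The
algorithms use the counts $c(\epsilon,x)$, and $c(v0,x)$ and $c(v1,x)$
for $v\in V$. We say that $V$ \emph{covers} $A$ if each
$v\in P(A)\setminus V$ has $c(v0)=0$ or $c(v1)=0$. For such $v$ the
function $G_v$ is zero. Restricting the plan of Lemma~\ref{lem:toplan}
to the closed set $P(A)\cap V$ then preserves its gain and does not
increase its cost.

\subsubsection{WFA source}

The patterns shorter than $b(k-1)$ form a candidate set of fewer than
$(2\sigma)^{k-1}$ elements that covers every $k$-gram model. To prune a
given $n$-gram model $A_0$, take instead $V=P(A_0)$. This set has at
most $b|A_0|$ elements and covers every model whose contexts are among
those of $A_0$, even one that stores other labels.

Suppose the source is a deterministic probabilistic WFA with rational
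weights, with or without failure transitions. Intersect it with the
topology on the states $\{\epsilon\}\cup\{v0,v1:v\in V\}$ in which all
labels are stored. As in \cite[Section~4.1]{srrs}, the expected visits
to the states of the intersection give the expected number of times
each symbol is read at each state of the topology. These visits solve a
rational linear system, which is nonsingular on the states of positive
probability because $\ell<\infty$. By Lemma~\ref{lem:state}, summing
over the states that extend $vi$ gives $c(vi,x)$. All of this takes
polynomial time.

\subsubsection{Corpus source}
\label{sec:corpus}

If $p$ is the empirical distribution of a corpus, take
\[
V=\{v:\ v\preceq\omega(h)\text{ and }|v|<b(|h|+1)
\text{ for some history }h\text{ in the corpus}\}.
\]
This set is closed and of polynomial size, and its counts are read from
the corpus. If $v\notin V$ matches a history in the corpus, then $v$
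spells out that history and its start marker. It therefore matches no
other history, so $c(v0)=0$ or $c(v1)=0$. Thus $V$ covers every context
automaton, of any order.

\subsection{Topology selection}

\subsubsection{Fixed budget}

We first solve the problem at a single pattern.

\begin{lemma}
\label{lem:local}
Given rational counts at $v$, an integer $0\le t\le\sigma$ and
$\tau>0$, one can find a set $B$ of size $t$ with
$G_v(B)\ge\max_{|B'|=t}G_v(B')-\tau$ in time polynomial in $\sigma$, the
bit length of the counts and $\log(1/\tau)$.
\end{lemma}
\begin{proof}
Define affine functions on the plane by
$F_x(s,s')=c(v0,x)s+c(v1,x)s'-e_v(\{x\})$. Then
\[
K_v(B)=\sum_{x\in\Sigma}e_v(\{x\})
+\inf_{0<\rho<1}\sum_{x\notin B}F_x\bigl(-\ln\rho,-\ln(1-\rho)\bigr).
\]
Replace the constant terms by rationals within $\tau/(4\sigma)$ to get
functions $\tilde F_x$. The lines on which two distinct such functions
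agree divide the plane into $O(\sigma^4)$ open cells, which can be
enumerated in polynomial time. The order of the functions is constant
on each cell. For each cell, list the set of $t$ symbols with the
largest values, breaking ties arbitrarily.

Every point of the plane is in the closure of a cell. So at every point
some listed set minimizes $\sum_{x\notin B}\tilde F_x$ among sets of
size $t$, and hence minimizes $\sum_{x\notin B}F_x$ to within $\tau/2$.
Taking infima over $\rho$, some listed set minimizes $K_v$ to within
$\tau/2$. Evaluate $K_v$ on the list to within $\tau/4$ and return the
best set.
\end{proof}

Now make $V$ a forest in which the parent of $v$ is $\pi(v)$ and the
patterns shorter than $b$ are the roots. A subset is closed exactly when
it contains the parent of each of its non-root members. Choosing a plan
is thus a knapsack problem on a forest \cite{johnson}.
Figure~\ref{fig:select} gives the algorithm.

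\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\begin{center}Algorithm \textsc{Select}\end{center}
\textbf{Input:} a candidate set $V$ with its counts, a budget $S$, and
$\delta>0$.

\smallskip
\textbf{Local step:} Put $\tau=\delta/(3|V|)$. For $v\in V$ and
$0\le t\le\sigma$, find a set $B_v^t$ by Lemma~\ref{lem:local}, and a
dyadic rational $g_v(t)$ within $\tau$ of $G_v(B_v^t)$.

\smallskip
\textbf{Global step:} Visit the forest from the leaves up. If $v$ has
children $v_1,\dots,v_j$, compute for $0\le s\le S$
\[
Y_v(s)=\max\Bigl\{0,\
\max_{4+2t+s_1+\dots+s_j\le s}
\Bigl(g_v(t)+\sum_iY_{v_i}(s_i)\Bigr)\Bigr\}.
\]
Divide $S$ optimally among the roots and trace back a plan $\hat\Pi$.

\smallskip
\textbf{Output:} the automaton of Lemma~\ref{lem:toauto} for $\hat\Pi$
with the parameters \eqref{eq:freq}.
\end{minipage}}
\caption{The \textsc{Select} algorithm.}
\label{fig:select}
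\end{figure}

\begin{theorem}
\label{thm:main}
Let $V$ be a candidate set with rational counts, let $M,g\ge1$ be
integers and let $\delta>0$. With $S=4gM$, \textsc{Select} runs in time
polynomial in its input size and $\log(1/\delta)$. It returns a context
automaton $\hat A$ with $|\hat A|\le4gM$ such that
\[
D(p\|\hat A)\le D(p\|A)+\delta
\]
for every backoff-complete context automaton $A$ that is covered by $V$
and has size at most $M$ and stride at most $g$. With
$g=\lceil\log_2\sigma\rceil$, this includes all $n$-gram models of size
at most $M$ that are covered by $V$.
\end{theorem}
\begin{proof}
No plan within $V$ costs more than $|V|(4+2\sigma)$, so we may cap $S$
at that value. The children of a node are combined one at a time, in
$O(S^2)$ operations each. Together with Lemma~\ref{lem:local}, this
gives polynomial time. The output weights are rational and are computed
by the formulas of Lemma~\ref{lem:toauto}.

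By induction on the forest, the global step maximizes
$\sum_{v\in W}g_v(t_v)$ over closed sets $W\subseteq V$ and integers
$t_v$ with $\sum_v(4+2t_v)\le S$. Hence $\gain(\hat\Pi)$ is within
$3\tau|V|=\delta$ of the largest gain of a plan within $V$ of cost at
most $S$. Let $\Pi$ be the plan of Lemma~\ref{lem:toplan} for $A$,
restricted to $V$. It costs at most $4gM$, so
\begin{equation}
\label{eq:chain}
H(\hat A)\le H_1-\gain(\hat\Pi)\le H_1-\gain(\Pi)+\delta\le H(A)+\delta .
\end{equation}
Subtract $H(p)$. The size bound follows from Lemma~\ref{lem:toauto}.
\end{proof}

Equation~\eqref{eq:chain} also gives a lower bound on perplexity. The
computable number $H_1-\gain(\hat\Pi)-\delta$ is at most the cross
entropy of every model in the comparison class. The bound in
\cite[Section~5.3]{srrs} concerns a single topology and assumes that the
weight optimization reaches its global minimum. Ours holds for all
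covered topologies of the given size at once, though it may be looser.

Backoff-completeness was used only to bound the cost in
Lemma~\ref{lem:toplan}. Without it, that plan costs at most
$\sum_z|z|(4+2|L[z]|)$. So the budget $4b(k-1)M$ suffices against all
covered backoff automata of order $k$ and size at most $M$.

\subsubsection{Fixed price per transition}

Pruning is often controlled by a threshold. The corresponding version of
our algorithm is much simpler. For an even integer $J\ge2$, let
$\Gamma_J=\{1/J,2/J,\dots,1-1/J\}$. Rounding $\rho\in[0,1]$ toward $1/2$
gives a point $\rho'\in\Gamma_J$ with
\begin{equation}
\label{eq:round}
\rho\le(1+2/J)\rho',\qquad 1-\rho\le(1+2/J)(1-\rho').
\end{equation}
Rounding any of the ratios at $v$ in this way increases $R_v$ by at most
$2c(v)/J$.

\begin{proposition}
\label{prop:price}
Suppose all patterns in $V$ are shorter than $d$, and $n_c$ of the
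counts are nonzero. Given the counts and $\lambda>0$, one can choose a
plan and parameters with $O(\sigma+J(|V|+n_c))$ arithmetic operations
and logarithms, so that the resulting automaton satisfies
\[
D(p\|\hat A)+\lambda|\hat A|\le D(p\|A)+4g\lambda|A|+2d\ell/J
\]
for every $g$ and every backoff-complete $A$ of stride at most $g$ that
is covered by $V$.
\end{proposition}
\begin{proof}
For each $v\in V$ compute
\[
a_v=e_v(\Sigma)-4\lambda-\min_{\rho\in\Gamma_J}\sum_x
\min\bigl\{e_v(\{x\})+2\lambda,\ -c(v0,x)\ln\rho-c(v1,x)\ln(1-\rho)\bigr\}.
\]
Symbols with zero count can be skipped. Let $\rho_v$ be the minimizer,
and let $B_v$ contain the symbols for which the first option is smaller.
Take the other parameters from \eqref{eq:freq}. The recursion
$Y_v=\max\{0,a_v+\sum_iY_{v_i}\}$ finds a closed set $W$ that maximizes
$\sum_{v\in W}a_v$. Lemma~\ref{lem:toauto} gives
$H(\hat A)+\lambda|\hat A|\le H_1-\sum_{v\in W}a_v$.

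By \eqref{eq:round}, $a_v\ge G_v(B)-\lambda(4+2|B|)-2c(v)/J$ for every
$B$. Sum this over the plan of Lemma~\ref{lem:toplan} restricted to $V$.
The counts of the patterns of any one length sum to at most $\ell$, so
$\sum_{v\in V}c(v)\le d\ell$, and the bound follows.
\end{proof}

For a corpus of $n$ tokens and order $k$, take the patterns of positive
count that are shorter than $b(k-1)$. An error of $\delta$ per token
then costs $O(\sigma+nk^2b^2/\delta)$ operations for the selection.

\subsection{Arbitrary sources}

For a source such as a neural model, we run \textsc{Select} on samples.
Let $\OPT_M$ be the infimum of $D(p\|A)$ over $n$-gram models of size at
most $M$ and of any order. We write $\mathrm{TV}$ for total variation
distance between distributions on strings.

\begin{theorem}
\label{thm:sample}
Let $p$ be any source whose strings have length at most $T$. Put
$J=2NT(\sigma+2bM)$ and $\Delta=(\sigma+bM)\ln J$. From $N$ independent
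samples, one can compute in polynomial time a context automaton
$\hat A$ of size at most $4bM$ with
\begin{align*}
\EE\,D(p\|\hat A)&\le\OPT_M+O\Bigl(bT^2\ln J\,\sqrt{\Delta/N}\Bigr),\\
\EE\,\mathrm{TV}(p,\hat A)^2&\le\OPT_M+O(\Delta/N).
\end{align*}
\end{theorem}
\begin{proof}
Let $\hat H(y)=-\frac1N\sum_i\ln y(X_i)$. Run \textsc{Select} on the
samples, with the candidate set of Section~\ref{sec:corpus}, $S=4bM$ and
$\delta=1/N$. Before building the automaton, round all ratios to
$\Gamma_J$ and replace $u$ by the distribution $u'$ proportional to
$\lfloor Ju(x)\rfloor+1$. Then $u(x)\le(1+\sigma/J)u'(x)$. Since
$|W|\le bM$, the right side of \eqref{eq:upper} grows by at most
$T(\sigma+2bM)/J\le1/N$. By \eqref{eq:chain},
$\hat H(\hat A)\le\hat H(A)+2/N$ for every $n$-gram model $A$ of size at
most $M$. For fixed $A$ we have $\EE\hat H(A)=H(A)$, so
\begin{equation}
\label{eq:emp}
\EE\,\hat H(\hat A)\le H(p)+\OPT_M+2/N.
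\end{equation}

The output lies in a class $\mathcal F$ that does not depend on the
samples. It consists of the automata given by plans of cost at most
$4bM$, with patterns shorter than $bT$ and parameters rounded as above.
To count them, list $W$ with parents before children. Each pattern is
either shorter than $b$ or is specified by its parent and its first $b$
bits. There are at most $bM$ patterns and $2bM$ pairs $(v,x)$ with
$x\in B_v$. Each pattern, pair and ratio, and each of the $\sigma$
integers defining $u'$, has $J^{O(1)}$ possible values. Hence
$\ln|\mathcal F|=O(\Delta)$.

For $y\in\mathcal F$ we have $\nu(z)\le1$ and $\nu(z,x)\ge J^{-bT-2}$.
So $-\ln y(X)$ lies in $[0,C]$, where $C=T(bT+2)\ln J$. Hoeffding's
lemma gives the standard bound
\[
\EE\max_{y\in\mathcal F}\bigl(H(y)-\hat H(y)\bigr)
\le C\sqrt{\ln|\mathcal F|/(2N)}.
\]
With \eqref{eq:emp}, this proves the first inequality.

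For the second we use the argument of Barron and Cover \cite{barron}.
Let $a(y)=\sum_X\sqrt{p(X)y(X)}$. For fixed $y$, the random variable
$a(y)^{-N}\prod_i\sqrt{y(X_i)/p(X_i)}$ has mean one. Its value at
$y=\hat A$ therefore has mean at most $|\mathcal F|$. Jensen's
inequality gives
\[
\EE\bigl[-2\ln a(\hat A)\bigr]
\le\EE\,\hat H(\hat A)-H(p)+\frac{2\ln|\mathcal F|}{N}.
\]
Now use \eqref{eq:emp} and $\mathrm{TV}^2\le1-a^2\le-2\ln a$.
\end{proof}

\section{Limits of pruning}
\label{sec:limits}

We now show that entropy pruning has no guarantee like
\eqref{eq:intro}, and that exact selection among $n$-gram models is
hard. Both proofs use $\psi(s)=e^s-1-s$, which satisfies
$\psi(s)\ge\min\{s^2,1\}/3$. For distributions $q,y$ on $\Sigma$,
\begin{equation}
\label{eq:psi}
D(q\|y)\ge\sum_{x:\,q(x)>0}q(x)\,\psi\Bigl(\ln\frac{y(x)}{q(x)}\Bigr).
\end{equation}

\subsection{Comparison to greedy pruning}

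Entropy pruning deletes each $n$-gram whose removal alone would change
the model by less than a threshold \cite{stolcke}. We allow the weights
to be refitted afterwards, as in \cite{srrs}.

\begin{proposition}
\label{prop:greedy}
For each $m\ge1$ there is a bigram model $p$ with $\sigma=m+1$ that is
represented exactly by a bigram model of size two, and has the following
property. If entropy pruning of $p$ with a positive threshold keeps at
most $m^2/2$ bigrams, then every weighting of the pruned topology has
divergence at least $1/192$ from $p$.
\end{proposition}
\begin{proof}
The words are $1,\dots,m$. The unigram state gives $\$$ probability
$1/2$ and each word probability $1/(2m)$. The state $\bos$ stores only
$\$$, with probability $1/2$. Each state $i$ stores all the words, with
probability $3/(4m)$ each, and gives $\$$ probability $1/4$ by backoff.
The same distribution is obtained with size two by making
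$p(\cdot|i)$ the unigram distribution and keeping only the state $\bos$.

Removing the bigram $(\bos,\$)$ does not change $p$, so every positive
threshold removes it. If the bigram $(i,j)$ is removed too, then every
weighting satisfies
\[
y(j|i)\,y(\$|\bos)=y(\$|i)\,y(j|\bos).
\]
Under $p$, the left side is three times the right. Assuming the
divergence is finite, one of these four entries has
$|\ln(y/p)|\ge(\ln3)/4>1/4$. Their four values of $\psi(\ln(y/p))$
therefore sum to at least $1/48$.

The expected counts of $(i,j)$, $(\bos,\$)$, $(i,\$)$ and $(\bos,j)$ are
$3/(2m^2)$, $1/2$, $1/(2m)$ and $1/(2m)$. By the chain rule and
\eqref{eq:psi}, $D(p\|y)$ is at least $1/(2m^2)$ times the sum of the
four values over all pairs $(i,j)$. At least $m^2/2$ pairs are removed,
which gives $1/192$.
\end{proof}

On this source, \textsc{Select} reaches divergence at most $\delta$ with
size at most $8b$.

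\subsection{Hardness of exact selection}

The following result is related to the hardness of rank-one matrix
approximation with outliers, which Gillis and Vavasis \cite{gillis} also
derive from maximum cut.

\begin{theorem}
\label{thm:hard}
Given a bigram source $p$ with rational weights and an integer $M$, it
is NP-hard to distinguish the case that a bigram model of size at most
$M$ represents $p$ exactly from the case that $\OPT_M\ge\sigma^{-9}$.
\end{theorem}
\begin{proof}
Let a graph have $n$ vertices, $m\ge1$ edges and maximum cut $K^*$. It
is NP-hard to decide whether $K^*\ge K$, where $K\le m$. Orient each
edge both ways to get $2m$ arcs, and put $t=(12nm)^2$. The alphabet
consists of $\$$, a set $\Sigma_1$ of \emph{rows} $(q,i)$ and a set
$\Sigma_2$ of \emph{columns} $(a,j)$. Here $q$ is a vertex, $a$ is an
arc and $1\le i,j\le t$. Define
\[
\theta\bigl((q,i),(a,j)\bigr)=
\begin{cases}
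1,& q\text{ is the tail of }a,\\
0,& q\text{ is the head of }a,\\
ij,&\text{otherwise}.
\end{cases}
\]
The source emits a uniform row $x$, then a column $x'$ with probability
proportional to $\beta^{\theta(x,x')}$, and then $\$$. We take
$\beta=1+t^{-2}$, so the numbers $\beta^\theta$ lie in $[1,3]$ and have
polynomial bit length. Put
\[
M=|\Sigma_1||\Sigma_2|-t^2(2m+K)+M_0,\qquad
M_0=2|\Sigma_1|+2|\Sigma_2|+1\le7nmt .
\]
Call a set of cells $(x,x')$ \emph{additive} if there are real numbers
$\xi_x,\zeta_{x'}$ with $\theta(x,x')=\xi_x+\zeta_{x'}$ on that set.

Suppose $K^*\ge K$. Let $\xi$ be the indicator of one side of a maximum
cut, and give each column the value $-\xi$ of the head of its arc. This
matches all head cells, and the tail cells of one arc for each cut edge.
So there is an additive set of at least $t^2(2m+K)$ cells. Take the
unigram distribution proportional to $\beta^{\zeta_{x'}}$ on the columns
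and zero elsewhere. Each row state stores its cells outside the additive
set and obtains the others exactly by backoff. The state $\bos$ stores
all rows and each column state stores $\$$, with backoff weight zero.
This bigram model represents $p$ and has size at most $M$.

Now suppose $K^*\le K-1$. We first bound the size of an additive set. If
$q$ is not an end of $a$, the $t\times t$ block for $(q,a)$ contains no
four-cycle of the set, because $(i-i')(j-j')\ne0$ when $i\ne i'$ and
$j\ne j'$. A bipartite graph on $t+t$ vertices with no four-cycle has at
most $2t^{3/2}$ edges \cite{kst}. These blocks therefore contribute at
most $4nmt^{3/2}$ cells.

For the other blocks, choose one row for each vertex and one column for
each arc. An arc can have both its chosen head cell and its chosen tail
cell in the set only if $\xi_{\rm tail}-\xi_{\rm head}=1$. This holds
for at most one orientation of an edge, and such edges are cut by the
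parity of $\lfloor\xi\rfloor$. So at most $2m+K^*$ of the chosen head
and tail cells are in the set. Averaging over the choices, these blocks
contribute at most $t^2(2m+K^*)$ cells. Since $t^2=12nmt^{3/2}$, an
additive set has at most
\begin{equation}
\label{eq:additive}
t^2(2m+K-1)+4nmt^{3/2}<t^2(2m+K)-M_0
\end{equation}
cells.

Let $y$ be an $n$-gram model of size at most $M$ and finite divergence.
Call $(x,x')$ \emph{tied} if $x'$ is stored at neither of the contexts
$x$ and $\bos x$. There are at least $|\Sigma_1||\Sigma_2|-M$ tied
cells, so by \eqref{eq:additive} they are not additive. The bipartite
graph of tied cells thus has a cycle, of length at most $2|\Sigma_1|$,
on which the alternating sum of $\theta$ is a nonzero integer.

On tied cells, $y(x'|x)$ is a row factor times $y(x'|\epsilon)$. So the
alternating sum of $\ln y$ around the cycle is zero. That of $\ln p$ has
absolute value at least $\ln\beta\ge1/(2t^2)$. Some cell therefore has
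$|\ln(y/p)|\ge1/(4|\Sigma_1|t^2)$. Each cell has probability at least
$1/(3|\Sigma_1||\Sigma_2|)$, and \eqref{eq:psi} gives
\[
D(p\|y)\ge\frac{1}{144\,|\Sigma_1|^3|\Sigma_2|\,t^4}\ge\sigma^{-9},
\]
since $\sigma\ge t\ge144$.
\end{proof}

\section{Summary and discussion}
\label{sec:discuss}

We have shown how to select a topology that matches the best
backoff-complete $n$-gram model over the candidate contexts, to any
precision, with a factor $4\lceil\log_2\sigma\rceil$ in size. The factor
does not depend on the order or on the source, and the weights are given
in closed form by the counts.

The method has costs. Its output need not be an $n$-gram model or be
backoff-complete, and at order $k$ a failure path can have $b(k-1)$
steps in place of $k-1$. The factor is a worst-case bound, equal to $60$
for a vocabulary of $32$K words. We have run no experiments and make no
claim about typical data. The guarantee holds for every code $\kappa$,
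so the code is free to be chosen by word clustering.

Two questions remain. Theorem~\ref{thm:hard} excludes only exact
selection among $n$-gram models, and we do not know whether a constant
factor is achievable in polynomial time. We also do not know whether our
guarantee can be met when the output must itself be an $n$-gram model.

\end{document}
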